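\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Randomized LU Decomposition Using Projections\\ with Two Nonzeros per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projections with a constant number of nonzero entries per column are shown to need no more rows than Gaussian projections, up to a constant factor, for low rank approximation and least squares. For every real matrix, two stacked CountSketch matrices with $\mathcal{O}(r/\eps)$ rows give, with probability $0.99$, an approximation of rank $\mathcal{O}(r/\eps)$ whose Frobenius error is within $1+\eps$ of the best rank $r$ error. They solve least squares problems with $r$ unknowns to the same accuracy. A single CountSketch needs order $r^2$ rows, and earlier guarantees for $\mathcal{O}(r)$ rows required a sparsity that grows with $r$. We also show that for large $k$ and $r\le(1-\eps)k$, a projection with $k$ rows whose sparsity depends only on $\eps$ attains the Gaussian bound $k/(k-r)$ on the squared relative low rank error, up to a factor $1+\eps$ and with probability $1-\eps$. The first result yields a relative error LU decomposition that reads the matrix once and spends four additions on each nonzero entry.
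\end{abstract}

\section{Introduction}
Randomized algorithms for low rank approximation multiply a large matrix $A$ by a random projection and then factor the much smaller product. Two numbers determine the cost: the number $k$ of rows of the projection, and the number $\zeta$ of nonzero entries in each of its columns. The quality is measured against $\Delta_r(A)$, the Frobenius error of the best rank $r$ approximation. A Gaussian projection has expected squared error at most $(1+\frac{r}{k-r-1})\Delta_r^2$ \cite{hmt}, so $k=\mathcal{O}(r/\eps)$ gives relative error $1+\eps$, and in the worst case no oblivious projection does better \cite{ew}. However, it has $\zeta=k$. The CountSketch, or sparse embedding matrix, has $\zeta=1$ but needs $k$ of order $r^2$ \cite{cw,nn}. The LU algorithm of Aizenbud, Shabat and Averbuch \cite{asa} follows \cite{cw} and combines two projections: a sparse one into $\mathcal{O}(r^2\log^6r)$ dimensions, and then an FFT-based one into $\mathcal{O}(r\log r)$ dimensions.

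Much later work has sought a single projection that is both small and sparse. Constant $\zeta$ is known to suffice when $k=r^{1+c}$ for a fixed $c>0$ \cite{nn,cohen}. Subspace embeddings with $k=\mathcal{O}(r)$ were obtained with polylogarithmic $\zeta$ in \cite{cddr} and with $\zeta=\mathcal{O}(\log r)$ in \cite{heidary}. Implementations, meanwhile, fix $\zeta=4$ or $\zeta=8$ regardless of $r$ \cite{tyuc,cemt}. To explain their success, Cama\~no, Epperly, Meyer and Tropp \cite{cemt} showed that a constant lower bound on the smallest singular value of the projected subspace gives a constant factor approximation. They conjectured that this \emph{injection} property holds with $k=\mathcal{O}(r)$ and constant $\zeta$. Huang, Rudelson and Tikhomirov \cite{hrt} refuted the conjecture. Beretta et al.\ \cite{beretta} then proved that $\zeta=\mathcal{O}(\sqrt{\log r})$ suffices for injection, and that $\zeta=\Omega(\sqrt{\log r/\log\log r})$ is necessary for the standard constructions. To our knowledge, $\mathcal{O}(\sqrt{\log r})$ is the smallest sparsity for which even a constant factor approximation was known with $k=\mathcal{O}(r)$. Injection alone does not give the factor $1+\eps$ \cite{tw}.

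We prove that the algorithms succeed at constant sparsity even though the injection property fails. Let $S$ consist of two stacked sparse embedding matrices with $k$ rows in total. For every real $A$ and $0<\eps\le1$,
\begin{equation}\label{eq:main}
\min_Y\|A-AS^\top Y\|_F^2\le(1+\eps)\,\Delta_r(A)^2\qquad\text{with probability at least }1-\frac{Cr}{\eps k},
\end{equation}
where $C$ is an absolute constant. The same holds for sketched least squares, and for every fixed $\zeta\ge2$ with $C=C(\zeta)$ (Corollary~\ref{cor:main}). Thus the second nonzero entry reduces the dimension from order $r^2$ to the Gaussian order. If $\zeta$ is a larger constant that depends only on $\eps$, then for all large $k$ and all $r\le(1-\eps)k$ the left side of \eqref{eq:main} is at most $(1+\eps)\frac{k}{k-r}\Delta_r^2$ with probability $1-\eps$ (Theorem~\ref{thm:gauss}). In particular, constant sparsity suffices at $k=2r$. It follows from \eqref{eq:main} and its least squares version that the FFT and the quadratic intermediate dimension can both be removed from the algorithm of \cite{asa}, whose error bound then becomes $(1+\eps)\Delta_r$.

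The proof bounds the inverse moments of the singular values, which tolerate a few small ones. When the subspace is spanned by coordinate vectors and $\zeta=2$, its projection is the signed incidence matrix of a subcritical random graph. In a forest, the squared distance of a coordinate vector $e_c$ from the image of that matrix is the reciprocal of the size of the tree containing $c$. We use this distance to define a ``component size'' for an arbitrary subspace, and follow its moments as the columns of $S$ are revealed. The argument is modeled on the susceptibility of random graph processes \cite{sw} and on inverse trace potentials \cite{bss,sv}. Degree two random graphs were used earlier to preserve the exact rank of a matrix \cite{ckl}, which carries no bound on the error.

Section~\ref{sec:prelim} collects notation and describes the effect of one column of the projection. Section~\ref{sec:proj} proves the bounds on the singular values and on the errors. Section~\ref{sec:lu} gives the LU algorithm and its cost.

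\section{Preliminaries}\label{sec:prelim}
All matrices are real and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\Delta_r(A)^2=\sum_{i>r}\sigma_i(A)^2$. The expectation of a random variable $F$ over an event $\mathcal{E}$ is $\E[F;\mathcal{E}]$. Throughout, $V$ is a fixed $n\times r$ matrix with orthonormal columns, $r\ge1$.

\subsection{Stacked Sparse Embedding Matrices}
Let $k=\zeta b$, and divide the \emph{buckets} $1,\dots,k$ into $\zeta$ consecutive blocks of size $b$. A \emph{stacked sparse embedding matrix} (stacked SEM) is a $k\times n$ matrix $S$ whose columns $s_1,\dots,s_n$ are independent copies of
$$
s=\zeta^{-1/2}\sum_{g=1}^{\zeta}\pm e_{a_g}.
$$
Here $a_g$ is uniform in block $g$, the signs are uniform, and all these choices are independent. This is the block construction of \cite{kn,nn}, also called SparseStack \cite{cemt}. We have $\|s\|=1$, $\E s=0$ and $\E ss^\top=I/k$. For a unit vector $w$, the expansion $\|Sw\|^2=1+\sum_{i\ne j}w_iw_j\ip{s_i}{s_j}$ gives
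\begin{equation}\label{eq:var}
\E\|Sw\|^2=1,\qquad \Var\|Sw\|^2\le2/k.
\end{equation}
We use two classical inequalities.

\begin{theorem}[Lieb--Thirring \cite{lt}]\label{thm:lt}
For positive semidefinite $A,B$ and an integer $q\ge1$, $\tr(A^{1/2}BA^{1/2})^q\le\tr(A^qB^q)$.
\end{theorem}

\begin{theorem}[Efron--Stein, Theorem 3.1 in \cite{blm}]\label{thm:es}
If $F,F^1,\dots,F^n$ are functions of $s_1,\dots,s_n$ and $F^i$ does not depend on $s_i$, then $\Var F\le\sum_i\E(F-F^i)^2$.
\end{theorem}

\subsection{Hashing a Single Coordinate}\label{sec:hash}
We work in a space $\R^N$ whose first $k$ coordinates are the buckets. Fix a further coordinate $*>k$ and a unit vector $s$ supported on the buckets. The map
$$
T=I+(s-e_*)e_*^\top,\qquad T^\top T=I+e_*s^\top+se_*^\top,
$$
moves the content of coordinate $*$ into the buckets. For a subspace $H$ with orthogonal projector $\Pi$, put $R=I-\Pi$ and
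\begin{equation}\label{eq:params}
u=\Pi e_*,\quad v=\Pi s,\quad\lambda=\|u\|^2,\quad\mu=\|v\|^2,\quad\gamma=\ip uv,\quad\omega=1+\gamma-\sqrt{\lambda\mu}.
\end{equation}
The \emph{Gram operator} of $T$ on $H$ is the symmetric operator $G$ on $H$ with $h^\top Gh=\|Th\|^2$. Thus $G=I+uv^\top+vu^\top$.

\begin{lemma}\label{lem:hash}
\begin{enumerate}
\item[(a)] $\omega=\min(1,\lambda_{\min}(G))\ge1-2\sqrt\lambda$, and $2R_{aa}\,\omega\ge(R(s-e_*))_a^2$ for every coordinate $a$.
\item[(b)] If $\omega>0$, $1\le q\le p$ and $f\in H$ is a unit vector, then
$$
f^\top G^{-q}f\le1-2qf_*\ip sf+C_p\,\omega^{-p}\left(\mu f_*^2+\lambda\ip sf^2\right).
$$
\item[(c)] If $x-x^0\in H$ and $\Pi T^\top Tx=\Pi x^0$, then
$$
(1+\gamma)x_*+\lambda\ip sx=x^0_*,\qquad\mu x_*+(1+\gamma)\ip sx=\ip s{x^0}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The nonzero eigenvalues of $W=G-I$ are the nonzero numbers among $\gamma\pm\sqrt{\lambda\mu}$, and $|\gamma|\le\sqrt{\lambda\mu}\le\sqrt\lambda$. This gives the first claim. Next, $2\omega\ge2+2\gamma-\lambda-\mu=\|R(s-e_*)\|^2$. The second claim follows by the Cauchy--Schwarz inequality, since $\|Re_a\|^2=R_{aa}$.

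(b) For $1+x\ge\omega$ we have $(1+x)^{-q}\le1-qx+C_p\omega^{-p}x^2$. This is Taylor's theorem when $x\ge-1/2$, and otherwise the left side is at most $\omega^{-p}\le4\omega^{-p}x^2$. Apply the inequality to $W$, and use $\|Wf\|^2\le2\mu f_*^2+2\lambda\ip sf^2$.

(c) The assumptions give $x-x^0+\ip sxu+x_*v=0$. Take inner products with $e_*$ and $s$.
\end{proof}

For a matrix $X$ such that $XV$ is injective, define
$$
K(X)=V(V^\top X^\top XV)^{-1}V^\top.
$$
The projector onto $H=\im XV$ is $XK(X)X^\top$. Let $J:H\to\im V$ be the inverse of $X$. If $T$ is any linear map whose Gram operator $G$ on $H$ is invertible, then
\begin{equation}\label{eq:K}
K(X)=JJ^\top,\qquad K(TX)=JG^{-1}J^\top.
\end{equation}

\subsection{Removing a Single Column}\label{sec:remove}
Let $S$ be a stacked SEM, let $0<t\le1$, and fix an $n\times n$ matrix $\Lambda\succeq tI$. Define maps into $\R^k\oplus\R^n\oplus\R$ by
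$$
Xy=(Sy,\ \Lambda^{1/2}y,\ 0),\qquad X^iy=(Sy-y_is_i,\ \Lambda^{1/2}y,\ y_i).
$$
Then $X^i$ does not depend on $s_i$, and $X=TX^i$, where $s=s_i$ and $*$ is the last coordinate. Let $\Pi$ and $\Pi^i$ project onto $\im XV$ and $H^i=\im X^iV$. Put $K=K(X)$, $K^i=K(X^i)$ and $\Gamma=K(\Lambda^{1/2})$. The quantities \eqref{eq:params} for $H^i$ and $s_i$ are denoted by $\lambda_i,\mu_i,\gamma_i,\omega_i$, and the expectation over $s_i$ by $\E_i$.

\begin{lemma}\label{lem:remove}
\begin{enumerate}
\item[(a)] $K,K^i\preceq\Gamma\preceq t^{-1}I$ and $\lambda_i=K^i_{ii}\le\min(\Gamma_{ii},2K_{ii})$.
\item[(b)] $\|X^iy\|^2\le6t^{-1}\|Xy\|^2$ for all $y$. In particular, $\omega_i\ge t/6$.
\item[(c)] $\|\Pi-\Pi^i\|_1\le3\sqrt{\lambda_i}$ and $\Var(\tr K)\le144\,t^{-4}\tr\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $X^\top X\succeq\Lambda$, $X^{i\top}X^i\succeq\Lambda$ and $\|T\|^2=2$. For (b), $\|X^iy\|\le\|Xy\|+\sqrt2|y_i|\le(1+\sqrt{2/t})\|Xy\|$.

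For (c), if $\lambda_i=0$ then $T$ fixes $H^i$. Otherwise let $h=u/\|u\|$. The map $T$ fixes the orthogonal complement of $h$ in $H^i$, so $\Pi-\Pi^i=h'h'^\top-hh^\top$ for a unit vector $h'$. Its trace norm is $2\dist(h,TH^i)\le2\|Th-h\|=2\sqrt{2\lambda_i}$. Finally, by \eqref{eq:K},
$$
|\tr K-\tr K^i|\le t^{-1}\|G^{-1}-I\|_1\le t^{-1}\omega_i^{-1}\cdot2\sqrt{\lambda_i\mu_i}\le12\,t^{-2}\sqrt{\lambda_i},
$$
and Theorem~\ref{thm:es} applies.
\end{proof}

\section{Projections with Constant Sparsity}\label{sec:proj}

\subsection{The Small Singular Values}
The first theorem takes the place of the injection property. Its second sum measures the component sizes described in the introduction.

\begin{theorem}\label{thm:inverse}
For every integer $p\ge6$ there is a constant $C_p$ with the following property. Let $S$ be a stacked SEM with two blocks of size $b$, and define
$$
Z=\sum_{j=1}^r\sigma_j(SV)^{-2p}+\sum_{c=1}^{2b}\left(\dist(e_c,\im SV)^{-2p}-1\right)\in[0,\infty].
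$$
Then $\E\min(Z,b)\le C_pr$.
\end{theorem}

The proof rests on Lemma~\ref{lem:step}, which treats one column. In the setting of Section~\ref{sec:hash}, let $\zeta=2$, let $H$ be fixed, and let $s=(\pm e_a\pm e_{a'})/\sqrt2$ be a random column. Assume that $d_c=R_{cc}=\dist(e_c,H)^2$ is positive for every bucket $c$, and put
$$
f^c=\frac{Re_c}{\sqrt{d_c}},\qquad H^c=H+\R e_c=H\oplus\R f^c,\qquad\Phi=\sum_{c\le k}(d_c^{-p}-1),\qquad\eta=\sum_{c\le k}d_c^{-p}(f^c_*)^2.
$$
Let $G^c$ be the Gram operator of $T$ on $H^c$. We have $Te_c=e_c$ and $e_c+H=\{x\in H^c:\ip x{f^c}=\sqrt{d_c}\}$. Minimizing $x^\top G^cx$ over this set gives, when $G^c$ is invertible,
\begin{equation}\label{eq:dist}
\dist(e_c,TH)^{-2}=d_c^{-1}\,f^{c\top}(G^c)^{-1}f^c.
\end{equation}
The same formula holds for any other linear map that fixes $e_c$.

\begin{lemma}\label{lem:step}
Let $p\ge6$ and $\Phi\le b$. There are a constant $C_1\ge1$, depending only on $p$, and an event $\mathcal{G}$ with $1-\Prob(\mathcal{G})\le C_1(\lambda+\eta)/b$, on which $G$ and all the $G^c$ are invertible. Moreover, for $1\le q\le p$,
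\begin{equation}\label{eq:step}
\E\left[f^\top\tilde G^{-q}f-1;\ \mathcal{G}\right]\le\frac{C_1}{b}\left(\lambda+(1+\Phi)f_*^2\right)
\end{equation}
in each of the following cases: $\tilde G=G$ and $f$ is a fixed unit vector in $H$; or $\tilde G=G^c$ and $f=f^c$.
\end{lemma}
\begin{proof}
Let $\tilde\lambda,\tilde\mu,\tilde\omega$ be the quantities \eqref{eq:params} for $H$ in the first case and for $H^c$ in the second. In the second case $\tilde\lambda=\lambda+f_*^2$ and $\tilde\mu=\mu+\ip sf^2$. We construct an event $\mathcal{G}$ that depends on $a,a'$ and not on the signs, and on which
\begin{equation}\label{eq:floor}
|f_a|\le|f_{a'}|\quad\Longrightarrow\quad\tilde\omega\ge d_a/18,
\end{equation}
and likewise with $a$ and $a'$ exchanged.

If $\lambda+\eta\le1/16$, then $\tilde\lambda\le1/16$, so $\tilde\omega\ge1/2$ by Lemma~\ref{lem:hash}(a), and we take $\mathcal{G}$ to be the sure event. Assume now that $\lambda+\eta>1/16$. For a bucket $c$ let $N_c$ be the set of buckets $l$ with $|R_{lc}|\ge d_ld_c/10$. This relation is symmetric, and $c\in N_c$. Let $\mathcal{G}$ be the event that
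$$
|R_{a*}|<d_a/10,\qquad|R_{a'*}|<d_{a'}/10,\qquad\text{no set $N_c$ contains both $a$ and $a'$.}
$$

\emph{The probability of $\mathcal{G}$.} If $|R_{l*}|\ge d_l/10$, then $(f^l_*)^2/d_l\ge1/100$. Hence there are at most $100\eta$ such buckets. Since $\sum_lR_{lc}^2\le d_c$, we have $\sum_{l\in N_c}d_l^2\le100/d_c$. By the Cauchy--Schwarz inequality,
$$
|N_c|^2\le100\sum_{l\in N_c}d_c^{-1}d_l^{-2}\le100\sum_{l\in N_c}(d_c^{-3}+d_l^{-3}).
$$
Summing over $c$ and using symmetry gives $\sum_c|N_c|^2\le200\sum_c|N_c|d_c^{-3}$. A second application of the Cauchy--Schwarz inequality gives
$$
\sum_c|N_c|^2\le200^2\sum_cd_c^{-6}\le200^2(k+\Phi)\le3\cdot200^2\,b.
$$
Therefore $1-\Prob(\mathcal{G})\le100\eta/b+b^{-2}\sum_c|N_c|^2\le C_1(\lambda+\eta)/b$.

\emph{Proof of \eqref{eq:floor}.} On $\mathcal{G}$ we have $a'\notin N_a$, so $|R_{aa'}|<d_a/10$. Hence
$$
|(R(s-e_*))_a|\ge\frac{d_a-d_a/10}{\sqrt2}-\frac{d_a}{10}\ge\frac{d_a}2.
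$$
Lemma~\ref{lem:hash}(a) gives $\omega\ge d_a/8$, which settles the first case. In the second case the complementary projector is $R^c=R-f^cf^{c\top}$. If $a\notin N_c$, then $|f^c_a|\le d_a/10$, and so
$$
|(R^c(s-e_*))_a|\ge\frac{d_a}2-\frac{\sqrt2\,d_a}{10}\ge\frac{d_a}3.
$$
Since $R^c_{aa}\le d_a$, we get $\tilde\omega\ge d_a/18$. If $a\in N_c$, then $a'\notin N_c$, and the same argument gives $\tilde\omega\ge d_{a'}/18$. The hypothesis of \eqref{eq:floor} implies $d_ad_c/10\le|R_{ac}|\le|R_{a'c}|<d_{a'}d_c/10$. Thus $d_{a'}>d_a$, and \eqref{eq:floor} follows.

\emph{Proof of \eqref{eq:step}.} Apply Lemma~\ref{lem:hash}(b). The term that is linear in $s$ has expectation zero on $\mathcal{G}$, because $\mathcal{G}$ does not depend on the signs. In both cases
$$
\tilde\mu f_*^2+\tilde\lambda\ip sf^2\le\mu f_*^2+(\lambda+2f_*^2)\ip sf^2.
$$
By \eqref{eq:floor} and $\mu\le1$, on $\mathcal{G}$ we have
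$$
\tilde\omega^{-p}\ip sf^2\le2\cdot18^p\left(f_{a'}^2d_a^{-p}+f_a^2d_{a'}^{-p}\right),\qquad
\tilde\omega^{-p}\mu\le18^p\left(\mu+(d_a^{-p}-1)+(d_{a'}^{-p}-1)\right).
$$
The buckets $a,a'$ are independent, so the first bracket has expectation at most $(k+\Phi)/b^2\le3/b$. Since $\E\mu=k^{-1}\sum_c(1-d_c)\le\Phi/k$, the second has expectation at most $2\Phi/b$. This proves \eqref{eq:step}.
\end{proof}

The term $f_*^2$ in \eqref{eq:step} is not small enough to be summed over the columns. To cancel it, we keep each coordinate that has not yet been hashed in a row of its own with a reduced weight. Restoring the weight just before the coordinate is hashed produces a gain of the same form.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\eps_0=1/(8C_1)$ and $C_2=3C_1+1$. We may assume $\eps_0b\ge1$, since otherwise $\min(Z,b)\le r/\eps_0$. For $0\le j\le n$ define $X_j:\R^n\to\R^{k+n}$ by
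$$
X_jy=\sum_{i\le j}y_is_i+\frac1{\sqrt2}\sum_{i>j}y_ie_{k+i}.
$$
For a matrix $X$ of this size, put
$$
\Psi_j(X)=\sum_{c\le k}\left(\dist(e_c,\im XV)^{-2p}-1\right)+\tr K(X)^p+C_2\sum_{i>j}K(X)_{ii},
$$
with $\Psi_j(X)=\infty$ if $XV$ is not injective. Let $Z_j=\Psi_j(X_j)$. Then $Z_0=(2^p+2C_2)r$ and $Z_n=Z$. We show that $\min(Z_j,\eps_0b)$ is a supermartingale. This proves the theorem with $C_p=(2^p+2C_2)/\eps_0$.

Condition on $s_1,\dots,s_{j-1}$. There is nothing to prove unless $Z_{j-1}<\eps_0b$. Let $*=k+j$, let $T_0$ multiply coordinate $*$ by $1/\sqrt2$, and let $X'=T_0^{-1}X_{j-1}$. Then $X_j=TX'$ with $s=s_j$. Use the notation of Lemma~\ref{lem:step} and of \eqref{eq:K} for $H=\im X'V$, and put
$$
Z'=\Psi_j(X'),\qquad A_1=J^\top J,\qquad A_2=\sum_{i>j}J^\top e_ie_i^\top J,\qquad\eta'=\eta+u^\top A_1^pu+C_2u^\top A_2u.
$$
By \eqref{eq:K} and \eqref{eq:dist}, whenever the Gram operators are invertible,
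\begin{equation}\label{eq:psi}
\Psi_j(TX')=\sum_{c\le k}\left(d_c^{-p}\big(f^{c\top}(G^c)^{-1}f^c\big)^p-1\right)+\tr\big(A_1^{1/2}G^{-1}A_1^{1/2}\big)^p+C_2\tr(A_2G^{-1}).
\end{equation}
The same formula holds with $T_0$ or the identity in place of $T$.

The Gram operator of $T_0$ on $H$ is $I-uu^\top/2$, and its inverse dominates $I+uu^\top/2$. The analogous bound on $H^c$ shows that $f^{c\top}(G^c)^{-1}f^c\ge1+(f^c_*)^2/2$ for $T_0$. Convexity of $A\mapsto\tr A^p$ gives $\tr(A+B)^p\ge\tr A^p+p\tr(A^{p-1}B)$ for $A,B\succeq0$. Hence \eqref{eq:psi} yields $\Psi_j(X_{j-1})\ge Z'+\eta'/2$. Also $K(X_{j-1})_{jj}\ge K(X')_{jj}=\lambda$, so
\begin{equation}\label{eq:gain}
Z_{j-1}\ge Z'+C_2\lambda+\eta'/2.
\end{equation}

In particular $\Phi\le Z'\le\eps_0b$. Thus Lemma~\ref{lem:step} applies, and the right side of \eqref{eq:step} is at most $C_1\lambda/b+f_*^2/4$. In \eqref{eq:psi}, bound the first term by Jensen's inequality $(f^\top\tilde G^{-1}f)^p\le f^\top\tilde G^{-p}f$ and the second by Theorem~\ref{thm:lt}. Apply \eqref{eq:step} to the vectors $f^c$ and to the eigenvectors of $A_1$ with $q=p$, and to the eigenvectors of $A_2$ with $q=1$. The result is
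$$
\E[Z_j-Z';\ \mathcal{G}]\le\frac{C_1\lambda}b(k+Z')+\frac{\eta'}4\le3C_1\lambda+\frac{\eta'}4.
$$
Finally, $\eps_0b\,(1-\Prob(\mathcal{G}))\le(\lambda+\eta)/8$. By \eqref{eq:gain},
$$
\E\min(Z_j,\eps_0b)\le Z'+3C_1\lambda+\frac{\eta'}4+\frac{\lambda+\eta}8\le Z_{j-1},
$$
as required.
\end{proof}

\subsection{Least Squares and Range Approximation}
The error of sketched least squares is $(SV)^\dagger Sw$, where $w$ is the optimal residual. Theorem~\ref{thm:inverse} does not bound it directly, since $Sw$ could be aligned with the singular vectors of $SV$ that have small singular values. The next theorem excludes this. In this subsection $C$ denotes constants that depend only on $\zeta$ and may change from line to line.

\begin{theorem}\label{thm:ls}
Let $S$ be a $k\times n$ stacked SEM with $\zeta\ge2$ blocks. There is an event $\mathcal{E}$, of probability at least $1-Cr/k$, on which $SV$ is injective and such that for every fixed $w$ with $V^\top w=0$,
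$$
\E\left[\|(SV)^\dagger Sw\|^2;\ \mathcal{E}\right]\le\frac{Cr}k\|w\|^2.
$$
\end{theorem}

We may assume that $b/r$ exceeds a large constant, since otherwise $\mathcal{E}$ can be empty. We use Section~\ref{sec:remove} with $t=b^{-1/10}$ and $\Lambda=tI$, so that $\tr\Gamma=r/t$. Define
$$
\chi=\frac1b\sum_{c\le2b}\max(1-\Pi_{cc},t)^{-2}\in[2,2t^{-2}],\qquad\mathcal{E}=\{V^\top S^\top SV\succeq(2t/\zeta)I\},
$$
and define $\chi^i$ in the same way from $\Pi^i$. The proof needs the following consequence of Theorem~\ref{thm:inverse}.

\begin{lemma}\label{lem:ridge}
$\Prob(\mathcal{E})\ge1-Cr/b$, $\ \Prob(\chi>10)\le36t^3$, $\ \E\tr K\le Cr$, and $\chi^i\le4\chi$ for all $i$.
\end{lemma}
\begin{proof}
Let $\tilde S$ be the stacked SEM formed from the first two blocks of $S$, so that $S^\top S\succeq(2/\zeta)\tilde S^\top\tilde S$. Let $Z$ be its variable in Theorem~\ref{thm:inverse} with $p=10$. The event $Z<b$ has probability at least $1-Cr/b$ and implies $\mathcal{E}$. Moreover $\tr K\le\zeta(r+Z)/2$. Discarding coordinates shows that $1-\Pi_{cc}\ge\dist(e_c,\im\tilde SV)^2$ for $c\le2b$, so $\chi\le2+Z/b$. By Markov's inequality, $\chi$ and $\tr K$ have medians at most $3$ and $Cr$.

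By Lemma~\ref{lem:remove}(c), $|\chi-\chi^i|\le6t^{-3}\sqrt{\lambda_i}/b\le6$. This gives $\chi^i\le4\chi$, and by Theorem~\ref{thm:es}, $\Var\chi\le36t^{-7}r/b^2\le36t^3$. A mean and a median differ by at most one standard deviation. Hence $\E\chi\le9$, and Chebyshev's inequality bounds $\Prob(\chi>10)$.

If $r\ge\sqrt b=t^{-5}$, then $\Var(\tr K)\le144rt^{-5}\le144r^2$, and so $\E\tr K\le Cr$. If $r<\sqrt b$, use $\tr K\le r/t$ on the event $Z\ge b$. This gives $\E\tr K\le Cr+Cr^2/(tb)\le Cr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\|w\|=1$, and let $y$ minimize $\|Xy\|^2=\|Sy\|^2+t\|y\|^2$ over $w+\im V$. With $M=V^\top S^\top SV$ we have $y=w-V(M+tI)^{-1}V^\top S^\top Sw$. On $\mathcal{E}$, $\|M^{-1}(M+tI)\|\le\zeta$, and therefore
$$
\|(SV)^\dagger Sw\|^2\le\zeta^2(\|y\|^2-1).
$$
Since $\|y\|\ge1$ always, it suffices to prove that $\E\|y\|^2\le1+Cr/b$.

Put $z_i=\ip{s_i}{Sy}-y_i$. Then $\|Xy\|^2=(1+t)\|y\|^2+\sum_iy_iz_i$ and $\E\|Xy\|^2\le\E\|Xw\|^2=1+t$. Hence
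\begin{equation}\label{eq:excess}
\E\|y\|^2-1\le-\sum_i\E\,y_iz_i.
\end{equation}
Let $\rho^i=(I-\Pi^i)X^iw$, which does not depend on $s_i$, and put $\alpha_i=\rho^i_*$ and $\beta_i=\ip{s_i}{\rho^i}$. By the normal equations for $y$, Lemma~\ref{lem:hash}(c) applies to $x=X^iy$ and $x^0=\rho^i$. It gives
\begin{equation}\label{eq:system}
(1+\gamma_i)y_i+\lambda_iz_i=\alpha_i,\qquad\mu_iy_i+(1+\gamma_i)z_i=\beta_i.
\end{equation}
The determinant of this system is $D_i=\omega_i(1+\gamma_i+\sqrt{\lambda_i\mu_i})\in[\omega_i,3]$, and its solution is
\begin{equation}\label{eq:solution}
D_iy_i=(1+\gamma_i)\alpha_i-\lambda_i\beta_i,\qquad D_iz_i=(1+\gamma_i)\beta_i-\mu_i\alpha_i.
\end{equation}
Multiply the two equations \eqref{eq:system}, and use $|\gamma_i|\le\sqrt{\lambda_i\mu_i}\le1$ and then \eqref{eq:solution}:
\begin{align}
\alpha_i\beta_i-y_iz_i&=(1+\gamma_i)(\mu_iy_i^2+\lambda_iz_i^2)+(2\gamma_i+\gamma_i^2+\lambda_i\mu_i)y_iz_i\notag\\
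&\le4(\mu_iy_i^2+\lambda_iz_i^2)\le40\,\omega_i^{-2}(\mu_i\alpha_i^2+\lambda_i\beta_i^2).\label{eq:local}
\end{align}
Note that $\E_i\,\alpha_i\beta_i=0$.

We now average \eqref{eq:local} over $s_i$, whose buckets are $a_1,\dots,a_\zeta$. Fix a block $g$ and choose $g'\in\{1,2\}$ different from $g$. Condition on everything except the bucket $c=a_{g'}$ and its sign. Write $R=I-\Pi^i$ and $s_i-e_*=\pm e_c/\sqrt\zeta+h$, where $h$ is now fixed and $\|h\|^2\le2$. At most $8\zeta/t^2$ buckets $c$ satisfy $|(Rh)_c|>t/(2\sqrt\zeta)$. For any other bucket with $R_{cc}\ge t$, Lemma~\ref{lem:hash}(a) gives $\omega_i\ge R_{cc}/(8\zeta)$. In all cases $\omega_i\ge t/6$. Therefore
$$
\E_i[\omega_i^{-2}\mid a_g]\le C\chi^i+Ct^{-4}/b\le C\chi^i.
$$
The Cauchy--Schwarz inequality gives $\mu_i\le\sum_g\Pi^i_{a_ga_g}$ and $\beta_i^2\le\sum_g(\rho^i_{a_g})^2$, and $\tr\Pi^i=r$. It follows that
\begin{equation}\label{eq:averaged}
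-\E_i\,y_iz_i\le\frac Cb\,\chi^i\left(r\alpha_i^2+\lambda_i\|\rho^i\|^2\right).
\end{equation}

Next we return to quantities that do not depend on $i$. Since $\E_i\gamma_i=\E_i\beta_i=0$, Eq.~\eqref{eq:solution} gives $\alpha_i=\E_iD_iy_i$, so $\alpha_i^2\le9\,\E_iy_i^2$. With $\xi=1+\|Sw\|^2$ we have $\|\rho^i\|^2\le\|X^iw\|^2\le4\xi$. Also $\lambda_i\le2K_{ii}$, and $\chi^i$ is independent of $s_i$ and at most $4\chi$. Thus \eqref{eq:excess} and \eqref{eq:averaged} give
\begin{equation}\label{eq:closed}
\E\|y\|^2-1\le\frac Cb\,\E\left[\chi\left(r\|y\|^2+\xi\tr K\right)\right].
\end{equation}
Let $\mathcal{F}$ be the event that $\chi>10$ or $\xi>3$. By Lemma~\ref{lem:ridge} and \eqref{eq:var}, $\Prob(\mathcal{F})\le Ct^3$. Since $\xi\le3+(\xi-2)^2$, also $\E[\xi;\mathcal{F}]\le Ct^3$. We always have $\|y\|^2\le\xi/t$ and $\tr K\le r/t$, so the integrand in \eqref{eq:closed} is at most $4r\xi t^{-3}$. Its expectation over $\mathcal{F}$ is therefore at most $Cr$. Outside $\mathcal{F}$ the integrand is at most $10r\|y\|^2+30\tr K$. By Lemma~\ref{lem:ridge},
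$$
\E\|y\|^2-1\le\frac{Cr}b\left(\E\|y\|^2+1\right).
$$
As $b/r$ is large, this implies $\E\|y\|^2\le1+Cr/b$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $S$ be a $k\times n$ stacked SEM with $\zeta\ge2$ blocks, let $1\le r\le n$ and $0<\eps\le1$. For fixed matrices, each of the following holds with probability at least $1-Cr/(\eps k)$, where $C$ depends only on $\zeta$.
\begin{enumerate}
\item[(a)] If $A$ and $B$ have $n$ rows and $A$ has rank $r$, then $\tilde Y=(SA)^\dagger SB$ satisfies
$\|A\tilde Y-B\|_F^2\le(1+\eps)\min_Y\|AY-B\|_F^2$.
\item[(b)] If $A$ is $m\times n$, then $\min_Y\|A-AS^\top Y\|_F^2\le(1+\eps)\Delta_r(A)^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $V$ be an orthonormal basis of $\im A$ and let $B_\perp=(I-VV^\top)B$. On $\mathcal{E}$ we have $A\tilde Y=V(SV)^\dagger SB$, and hence
$$
\|A\tilde Y-B\|_F^2=\|B_\perp\|_F^2+\|(SV)^\dagger SB_\perp\|_F^2.
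$$
Apply Theorem~\ref{thm:ls} to the columns of $B_\perp$, and then Markov's inequality.

(b) As in \cite{cw}, apply (a) to the problem $\min_Y\|VY-A^\top\|_F$, where $V$ holds the leading $r$ right singular vectors of $A$. The optimum is $\Delta_r(A)$, and the transpose of $V(SV)^\dagger SA^\top$ has the form $AS^\top Y$.
\end{proof}

\begin{rem}
The assumption $\zeta\ge2$ is necessary, by the usual birthday argument. Let $\zeta=1$ and let $A$ project onto the first $r$ coordinates, so that $\Delta_r(A)=0$. Then (b) requires these coordinates to fall into distinct buckets, which has probability at most $\exp(-r(r-1)/(2k))$.
\end{rem}

\subsection{The Gaussian Constant}
Corollary~\ref{cor:main} requires $k/r$ to exceed a large constant. We remove this requirement for the range approximation by taking more blocks. All but two of the blocks reproduce the Gaussian error outside a small number of exceptional directions. The last two remove those directions by Corollary~\ref{cor:main}. The first step is a leave-one-out computation of the kind used for dense projections in \cite{dllm}.

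\begin{theorem}\label{thm:gauss}
For every $0<\eps<1$ there is $\zeta_0$, and for every $\zeta\ge\zeta_0$ there is $b_0$, with the following property. Let $S$ be a $k\times n$ stacked SEM with $\zeta$ blocks of size $b\ge b_0$. Then for every $m\times n$ matrix $A$ and every $r\le(1-\eps)k$, with probability at least $1-\eps$,
$$
\min_Y\|A-AS^\top Y\|_F^2\le(1+\eps)\frac k{k-r}\,\Delta_r(A)^2.
$$
\end{theorem}
\begin{proof}
Fix $\eps$. We write $o(1)$ for quantities that tend to zero, uniformly in $A$ and $r$, when first $b\to\infty$ and then $\zeta\to\infty$. Constants in $\mathcal{O}_\zeta(\cdot)$ may depend on $\zeta$ and $\eps$.

We may assume that $n>r$, by appending zero columns. We may also assume that $A$ has full column rank. Indeed, appending the rows $\delta I$ does not decrease the error, and the bound for $A$ follows by letting $\delta\downarrow0$. The scaling of a block does not affect $\im AS^\top$. We therefore set aside two blocks as a stacked SEM $\tilde S$, and from now on let $S,\zeta,k$ refer to the remaining blocks. This changes $k/(k-r)$ by a factor $1+o(1)$, and $\phi=r/k\le1-\eps/2$ for large $\zeta$.

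Use Section~\ref{sec:remove} with the $n\times n$ identity in place of $V$, and with
$$
\tau=2/\eps,\qquad\nu=\frac{\Delta_r(A)^2}{\tau k},\qquad t=\zeta^{-3},\qquad\Lambda=\nu(A^\top A)^{-1}+tI.
$$
Then $K=(\Lambda+S^\top S)^{-1}$ and $\Gamma=\Lambda^{-1}$. Let $F_r$ project onto the leading $r$ right singular vectors of $A$. It commutes with $\Gamma$, and
\begin{equation}\label{eq:tail}
\tr((I-F_r)K)\le\tr((I-F_r)\Gamma)\le\tau k,\qquad\tr\Gamma\le(\zeta^3+\tau)k.
\end{equation}
Put $\bar\mu=k^{-1}\sum_{c\le k}\Pi_{cc}=k^{-1}\tr(SKS^\top)$, $\ \theta=1-\E\bar\mu$ and $\kappa=k^{-1}\E\tr K$.

\emph{A lower bound on $\theta$.} We have $k(1-\bar\mu)=\tr(I+S\Gamma S^\top)^{-1}$. Choose $k-r$ orthonormal vectors $h_j$ orthogonal to $\im SF_r$. The Cauchy--Schwarz inequality gives
$$
k(1-\bar\mu)\ge\sum_j\frac1{1+h_j^\top S\Gamma S^\top h_j}\ge\frac{(k-r)^2}{k+\tr(S(I-F_r)\Gamma S^\top)}.
$$
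By Jensen's inequality and \eqref{eq:tail}, $\theta\ge(1-\phi)^2/(1+\tau)$, which is bounded below in terms of $\eps$.

\emph{Concentration of $\mu_i$.} Expand $\mu_i=s_i^\top\Pi^is_i$. Its diagonal part $\zeta^{-1}\sum_g\Pi^i_{a_ga_g}$ has conditional mean $k^{-1}\sum_{c\le k}\Pi^i_{cc}$, which is within $3/k$ of $\bar\mu$ by Lemma~\ref{lem:remove}(c). Its off-diagonal part has second moment at most $2k^{-2}\E\sum_{a,c\le k}(\Pi^i_{ac})^2\le2/k$. Theorem~\ref{thm:es} gives $\Var\bar\mu\le9k^{-2}\tr\Gamma=\mathcal{O}_\zeta(1/k)$. By the inequalities of Hoeffding and Chebyshev,
\begin{equation}\label{eq:mu}
\Prob\left(|\mu_i-\E\bar\mu|>2\zeta^{-1/4}\right)\le2e^{-2\sqrt\zeta}+\mathcal{O}_\zeta(1/k).
\end{equation}

\emph{Two trace identities.} Let $F$ be $F_r$ or $I$. For each $i$ put
$$
y_i=(KF)_{ii},\qquad z_i=((S^\top S-I)KF)_{ii}.
$$
Lemma~\ref{lem:hash}(c) applies to $x=X^iKFe_i$ and $x^0=X^iK^iFe_i$, because $X^{i\top}T^\top Tx=Fe_i=X^{i\top}x^0$. Here $x_*=y_i$, $\ip{s_i}x=z_i$, and $x^0$ does not depend on $s_i$. The second equation of the lemma gives
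$$
\E z_i=-\E\,\mu_iy_i-\E\,\gamma_iz_i.
$$
Since $FKF\preceq\Gamma$, we have $|y_i|\le\Gamma_{ii}$ and, by Lemma~\ref{lem:remove}(b), $z_i^2\le\|x\|^2\le6\Gamma_{ii}/t$. Also $\E\gamma_i^2\le\Gamma_{ii}/k$. Hence $\sum_i\E|\gamma_iz_i|\le\sqrt{6/(tk)}\,\tr\Gamma=o(1)k$. Using $\sum_i|y_i|\le\|KF\|_1\le\tr K$, together with \eqref{eq:mu} and \eqref{eq:tail},
$$
\sum_i\E\,|\mu_i-\E\bar\mu|\,|y_i|\le2\zeta^{-1/4}\kappa k+o(1)k.
$$
Summing over $i$ yields
\begin{equation}\label{eq:trace}
\E\tr(S^\top SKF)=\theta\,\E\tr(KF)+o(1)(1+\kappa)k.
\end{equation}
For $F=F_r$ the left side is $r-\E\tr(F_r\Lambda K)\le r$, and $\E\tr(KF_r)\ge(\kappa-\tau)k$ by \eqref{eq:tail}. For $F=I$ the left side is $(1-\theta)k$. Thus
$$
\theta(\kappa-\tau)\le\phi+o(1)(1+\kappa),\qquad\theta(1+\kappa)=1+o(1)(1+\kappa).
$$
Because $\theta$ is bounded below, the first relation shows that $\kappa$ is bounded in terms of $\eps$. Subtracting it from the second gives $\theta(1+\tau)\ge1-\phi-o(1)$, and hence $1+\kappa\le(1+\tau)/(1-\phi)+o(1)$. By Lemma~\ref{lem:remove}(c), $\Var(\tr K)=\mathcal{O}_\zeta(k)$. So with probability $1-o(1)$,
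\begin{equation}\label{eq:trK}
\tr K\le\frac{(1+\tau)k}{1-\phi},\qquad\text{that is,}\qquad\nu\tr K\le\frac{1+\eps/2}{1-\phi}\,\Delta_r(A)^2.
\end{equation}

\emph{The exceptional directions.} Condition on an $S$ that satisfies \eqref{eq:trK}. Let $A'$ be the projection of the columns of $A$ onto the orthogonal complement of $\im AS^\top$. Then
$$
A'^\top A'\preceq A^\top(I+\nu^{-1}AS^\top SA^\top)^{-1}A=\nu(K^{-1}-tI)^{-1}.
$$
Let $r'=\min(n,\lceil\zeta^{-2}\tr K\rceil)$. Apart from its $r'$ largest eigenvalues, all eigenvalues of $K$ are at most $\zeta^2$. Since $t\zeta^2=1/\zeta$, it follows that $\Delta_{r'}(A')^2\le\nu\tr K/(1-1/\zeta)$. By \eqref{eq:trK}, $r'/b=o(1)$. The squared error of the whole projection is $\min_Y\|A'-A'\tilde S^\top Y\|_F^2$. By Corollary~\ref{cor:main}(b), applied to $A'$ and the two blocks $\tilde S$, it is at most $(1+o(1))\Delta_{r'}(A')^2$ with probability $1-o(1)$. Together with \eqref{eq:trK}, this proves the theorem.
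\end{proof}

\section{Sparse Randomized LU}\label{sec:lu}
Algorithm~\ref{alg:lu} is the algorithm of \cite{asa} with each of its two composite projections replaced by a stacked SEM. The row permutation is applied to the small factor rather than to $A$, so that one pass over $A$ is enough.

\medskip
\begin{algorithm}[H]
\caption{Randomized LU with Two Nonzeros per Column}\label{alg:lu}
\textbf{Input:} An $m\times n$ matrix $A$; even integers $k_1\le\min(m,n)$ and $k_2\ge k_1$.\\
\textbf{Output:} Permutation matrices $P,Q$, a lower triangular $m\times k_1$ matrix $L$ and an upper triangular $k_1\times n$ matrix $U$.
\begin{algorithmic}[1]
\STATE Draw independent stacked SEMs $S_1$ of size $k_1\times n$ and $S_2$ of size $k_2\times m$, each with two blocks.
\STATE In one pass over $A$, form $B=AS_1^\top$ and $W=S_2A$.
\STATE Factor $PB=L_1U_1$ with row pivoting, where $L_1$ is $m\times k_1$ with unit diagonal.
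\STATE Compute $Y=(S_2P^\top L_1)^\dagger W$.
\STATE Factor $YQ=\tilde LU$ with column pivoting.
\STATE Return $P$, $Q$, $L=L_1\tilde L$ and $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of the algorithm]\label{thm:lu}
There is an absolute constant $C$ such that, for $1\le r\le k_1$ and $0<\eps<1$, the output of Algorithm~\ref{alg:lu} satisfies
$$
\|LU-PAQ\|_F\le(1+\eps)\Delta_r(A)\qquad\text{with probability at least }1-\frac C\eps\left(\frac r{k_1}+\frac{k_1}{k_2}\right).
$$
If instead $S_1$ has $\zeta\ge\zeta_0$ blocks of size at least $b_0$, as in Theorem~\ref{thm:gauss}, and $r\le(1-\eps)k_1$, then
$$
\|LU-PAQ\|_F\le(1+\eps)\sqrt{\frac{k_1}{k_1-r}}\,\Delta_r(A)\qquad\text{with probability at least }1-\eps-\frac{Ck_1}{\eps k_2}.
$$
\end{theorem}
\begin{proof}
We have $\|LU-PAQ\|_F=\|P^\top L_1Y-A\|_F$. The matrix $P^\top L_1$ has rank $k_1$, is independent of $S_2$, and its image contains $\im AS_1^\top$. By Corollary~\ref{cor:main}(a), with probability at least $1-Ck_1/(\eps k_2)$,
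$$
\|P^\top L_1Y-A\|_F^2\le(1+\eps)\min_{Y'}\|A-AS_1^\top Y'\|_F^2.
$$
The minimum is bounded by Corollary~\ref{cor:main}(b) in the first case and by Theorem~\ref{thm:gauss} in the second.
\end{proof}

\subsection{Algorithm Complexity}
The factor $1/\sqrt2$ in $S_1$ and $S_2$ does not affect the output and can be omitted. The costs are as follows.
\begin{enumerate}
\item Drawing $S_1$ and $S_2$ takes $\mathcal{O}(m+n)$ operations.
\item Forming $B$ and $W$ takes $4\nnz(A)$ additions and subtractions, once these arrays are set to zero.
\item The factorization of $B$ and the product $L_1\tilde L$ take $\mathcal{O}(mk_1^2)$ operations.
\item Computing and factoring $Y$ take $\mathcal{O}(mk_1+nk_1k_2)$ operations.
\end{enumerate}
For a fixed success probability we can take $k_1=\mathcal{O}(r/\eps)$ and $k_2=\mathcal{O}(r/\eps^2)$, provided that this $k_1$ is at most $\min(m,n)$. The total is then
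$$
4\nnz(A)+\mathcal{O}\left(mr^2\eps^{-2}+nr^2\eps^{-3}\right).
$$
Composite projections also have a leading cost of order $\nnz(A)$. The difference is that no larger intermediate projection is formed here. The algorithm stores $\mathcal{O}(mr/\eps+nr/\eps^2)$ numbers, and an additive update to one entry of $A$ changes four entries of $B$ and $W$.

\section*{Conclusion}
Two nonzero entries per column are enough for relative error low rank approximation, least squares and LU decomposition with a projection dimension that is linear in the rank. For low rank approximation, a larger constant number of entries recovers the Gaussian error bound to any prescribed accuracy, when $k$ is large and $k/r$ is bounded away from one. The lower bounds on the sparsity of embeddings and injections therefore do not extend to these algorithms. The proofs assume fully independent hashing, and their constants are large. In particular, they do not certify the specific choice $\zeta=4$, $k=2r$ used in practice.

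\begin{thebibliography}{99}
\bibitem{asa} Y.~Aizenbud, G.~Shabat and A.~Averbuch, \emph{Randomized LU decomposition using sparse projections}, arXiv:1601.04280, 2016.
\bibitem{bss} J.~Batson, D.~A.~Spielman and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).
\bibitem{beretta} L.~Beretta, S.~Bombari, M.~Glasgow, R.~A.~Meyer, K.~Shin and D.~P.~Woodruff, \emph{Optimal injectivity of the SparseStack}, arXiv:2611.12867, 2026.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{cemt} C.~Cama\~no, E.~N.~Epperly, R.~A.~Meyer and J.~A.~Tropp, \emph{Faster linear algebra algorithms with structured random matrices}, preprint, 2025.
\bibitem{cddr} S.~Chenakkod, M.~Derezi\'nski, X.~Dong and M.~Rudelson, \emph{Optimal embedding dimension for sparse subspace embeddings}, STOC, 2024.
\bibitem{ckl} H.~Y.~Cheung, T.~C.~Kwok and L.~C.~Lau, \emph{Fast matrix rank algorithms and applications}, J. ACM, 60 (2013).
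\bibitem{cw} K.~L.~Clarkson and D.~P.~Woodruff, \emph{Low rank approximation and regression in input sparsity time}, STOC, 2013.
\bibitem{cohen} M.~B.~Cohen, \emph{Nearly tight oblivious subspace embeddings by trace inequalities}, SODA, 2016.
\bibitem{dllm} M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~W.~Mahoney, \emph{Precise expressions for random projections: low-rank approximation and randomized Newton}, NeurIPS, 2020.
\bibitem{ew} E.~N.~Epperly and R.~J.~Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.
\bibitem{hmt} N.~Halko, P.-G.~Martinsson and J.~A.~Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{heidary} D.~Heidary, \emph{SparseStack is an optimal oblivious subspace embedding}, arXiv:2609.02978, 2026.
\bibitem{hrt} H.~Huang, M.~Rudelson and K.~Tikhomirov, preprint, 2026; see the account in \cite[Section 1]{beretta}.
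\bibitem{kn} D.~M.~Kane and J.~Nelson, \emph{Sparser Johnson--Lindenstrauss transforms}, J. ACM, 61 (2014).
\bibitem{lt} E.~H.~Lieb and W.~E.~Thirring, \emph{Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities}, in Studies in Mathematical Physics, Princeton University Press, 1976.
\bibitem{nn} J.~Nelson and H.~L.~Nguyen, \emph{OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings}, FOCS, 2013.
\bibitem{sw} J.~Spencer and N.~Wormald, \emph{Birth control for giants}, Combinatorica, 27 (2007).
\bibitem{sv} N.~Srivastava and R.~Vershynin, \emph{Covariance estimation for distributions with $2+\eps$ moments}, Ann. Probab., 41 (2013).
\bibitem{tw} A.~Townsend and C.~Wang, \emph{Oblivious subspace injection is not enough for relative error}, arXiv:2604.10215, 2026.
\bibitem{tyuc} J.~A.~Tropp, A.~Yurtsever, M.~Udell and V.~Cevher, \emph{Streaming low-rank matrix approximation with an application to scientific simulation}, SIAM J. Sci. Comput., 41 (2019).
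\end{thebibliography}

\end{document}
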